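# Graph Learning from Bayesian Social Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that recover a hidden graph from the beliefs exchanged over it usually invert a simple pooling rule. Fully Bayesian agents offer no such rule, since their beliefs depend on their whole history and on their reasoning about everyone else. We show that their graph can nevertheless be learned by a pairwise test: agent $k$ listens to agent $\ell$ exactly when the current belief of $\ell$ fails to predict the direction of their next disagreement. We prove this for a finite hypothesis that is occasionally redrawn, neighborhoods of size at most $\Delta$, and private signals that can be arbitrarily convincing in favor of one hypothesis. The test finds all links among $n$ observed agents from $O(\log n)$ rounds of a single run. The constant depends on $\Delta$, the drift and the signal models, and not on the number of hidden agents. The test never sees the true hypothesis, and it follows changes in the topology. For two hypotheses and exponentially distributed signals, the optimal observation time for $N$ agents is $e^{\Theta(\Delta)}\log N$. For two hypotheses, a fixed graph known to the agents, and almost every finite-alphabet signal model, a delayed version of the test recovers graph distances, including those realized through hidden agents.

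## I. Introduction

In *social learning*, a group of agents tries to determine a hypothesis by combining private observations with the opinions of neighbors. The subject has two branches. Non-Bayesian agents pool opinions by a prescribed formula, such as a weighted average [2], [3]. Bayesian agents compute exact posteriors from everything they have seen and heard [4], [5].

Shumovskaia, Ntemos, Vlaski and Sayed [1] posed the inverse problem in a drifting environment. An observer sees the public beliefs and wants to know who listens to whom, and along which routes information travels. Their method is built for the adaptive protocol of [3], whose log-beliefs obey a linear recursion. It requires all agents to be observed, and they leave partial observation as an open direction.

This paper treats the inverse problem for the Bayesian branch, where that method has no starting point. There are no combination weights to estimate, and the update of an agent changes with time and has unbounded memory. Computing it is NP-hard in a related static model [6]. One also cannot take for granted that the beliefs reach a steady state, or that their time averages converge.

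We show that the observer can avoid the update altogether. It selects the times at which $\ell$ is very confident, and checks whether $k$ is, on average, less confident than $\ell$ one round later. Under a keep-or-redraw model of drift and a bound $\Delta$ on neighborhood sizes, we obtain three results.

1. **Exact graph learning (Theorem 1).** If private signals can be arbitrarily convincing in favor of one hypothesis, the test decides each link with an error probability that is exponentially small in the length of the observation window. It uses the beliefs of the two endpoints only. All other agents may be hidden, and all other links may change at every round.
2. **Distances (Theorem 2).** Take two hypotheses, a fixed graph known to the agents, and finite signal alphabets, so that likelihood ratios are bounded. For almost every choice of likelihoods, a version of the test with delay $d$ decides whether a path of length at most $d$ leads from $\ell$ to $k$.
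3. **Optimality (Theorem 3).** With two hypotheses and Gaussian or exponential signals, every method needs order $e^{c\Delta}\log N$ rounds on some graph. For exponential signals, Theorem 1 matches this up to the value of $c$.

Work that followed [1] estimates informativeness and causal influence, again from linear recursions [7], [8]. Hidden agents have been studied for linear diffusion and consensus [9], [10], and nonlinear threshold dynamics have been studied when the protocol is known [11]. Directed information graphs [12] need no linearity, but their finite-sample guarantees concern stationary processes of finite order. The closest Bayesian work is that of Dasaratha, Golub and Hak [13]. Their state and signals are Gaussian and their agents have limited memory, so that stationary equilibria are linear and can be estimated by regression. We know of no earlier finite-sample guarantee for learning the graph of Bayesian agents with full memory from one run of their beliefs.

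Several ingredients have classical origins. That Bayesians cannot publicly foresee the direction of their disagreement is due to Hanson [14], following Aumann [15]. Related orthogonality conditions underlie tests of forecast encompassing [16]. Dawid [17] proved that a Bayesian who sees the outcomes is calibrated along a single run, but pathwise statements of this kind can fail when the outcomes stay hidden [18]. We get around this with an unbiased surrogate for the outcome, a device known from prediction under noise [19]. Our tail condition is a one-sided form of the unbounded private beliefs of Smith and Sørensen [20]. The main new step is a quantitative converse to Hanson's principle: across a missing link, disagreement is predictable by a margin that does not depend on the rest of the network.

Section II gives the model, and Section III develops and analyzes the test. Section IV turns to routes and distances. Section V treats examples and the lower bound. Proofs are collected in the appendices.

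## II. Social Learning Model

There are $N$ agents and a finite set $\Theta$ of at least two hypotheses. At time $i\ge1$, agent $k$ listens to a set $\mathcal N_{k,i}$ of agents that includes $k$ itself. No connectivity is required.

The sequence of graphs may be deterministic and known to all agents. It may also be drawn at time $0$ from a common prior. In that case the initial information $\mathcal F_{k,0}$ of agent $k$ is any information about the graphs that includes its own neighborhoods.

**Assumption 1 (Bounded neighborhoods).** For all $k$ and $i$, $|\mathcal N_{k,i}|\le\Delta$. ∎

The true hypothesis at time $i$ is $\boldsymbol\theta_i$, and the private signal of agent $k$ is $\boldsymbol\zeta_{k,i}$. The initial hypothesis $\boldsymbol\theta_0$ has an arbitrary law and is independent of the graphs. Let $\mathcal H_i$ be the $\sigma$-field generated by the graph sequence and by all hypotheses and signals up to time $i$.

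**Assumption 2 (Drifting hypothesis).** There are numbers $\rho>0$ and $\nu(\theta)\ge\varepsilon>0$, with $\rho+\sum_\theta\nu(\theta)=1$, such that

$$\mathbb P(\boldsymbol\theta_i=\theta\mid\mathcal H_{i-1})=\rho\,\mathbb 1\{\theta=\boldsymbol\theta_{i-1}\}+\nu(\theta).\tag{1}$$

∎

Thus the hypothesis is kept with probability $\rho$ and is otherwise redrawn. Every positively correlated two-state Markov chain with positive transition probabilities has this form.

Given $\mathcal H_{i-1}$ and $\boldsymbol\theta_i=\theta$, the signals $\boldsymbol\zeta_{k,i}$ are independent across agents. They have strictly positive densities $L_k(\cdot\mid\theta)$, abbreviated $L_k(\theta)$, with respect to $\sigma$-finite measures.

Each round has two stages. Agent $k$ first observes its signal and publishes the belief

$$\boldsymbol\psi_{k,i}(\theta)=\mathbb P(\boldsymbol\theta_i=\theta\mid\mathcal F_{k,i-1},\boldsymbol\zeta_{k,i}).\tag{2}$$

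It then hears its neighbors and forms the private belief

$$\boldsymbol\mu_{k,i}(\theta)=\mathbb P(\boldsymbol\theta_i=\theta\mid\mathcal F_{k,i}),\qquad \mathcal F_{k,i}=\mathcal F_{k,i-1}\vee\sigma\big(\boldsymbol\zeta_{k,i},\ \boldsymbol\psi_{j,i}:j\in\mathcal N_{k,i}\big).\tag{3}$$

Since $\mathcal F_{k,i-1}\subseteq\mathcal H_{i-1}$, the first stage has the explicit form

$$\boldsymbol\psi_{k,i}(\theta)\ \propto\ \big(\rho\,\boldsymbol\mu_{k,i-1}(\theta)+\nu(\theta)\big)\,L_k(\boldsymbol\zeta_{k,i}\mid\theta).\tag{4}$$

The second stage has no comparable formula. The prior in (4) has entries in $[\varepsilon,1]$, so for all $\theta,\theta'$,

$$\varepsilon\,\frac{L_k(\boldsymbol\zeta_{k,i}\mid\theta)}{L_k(\boldsymbol\zeta_{k,i}\mid\theta')}\ \le\ \frac{\boldsymbol\psi_{k,i}(\theta)}{\boldsymbol\psi_{k,i}(\theta')}\ \le\ \frac1\varepsilon\,\frac{L_k(\boldsymbol\zeta_{k,i}\mid\theta)}{L_k(\boldsymbol\zeta_{k,i}\mid\theta')}.\tag{5}$$

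The last assumption is used in Section III and dropped in Section IV.

**Assumption 3 (Convincing signals).** There is a hypothesis $\theta^\circ$ such that, for every $x>0$,

$$F(x)\triangleq\min_k\ \mathbb P_{\boldsymbol\zeta\sim L_k(\theta^\circ)}\Big(L_k(\boldsymbol\zeta\mid\theta)\le x\,L_k(\boldsymbol\zeta\mid\theta^\circ)\ \text{ for all }\theta\ne\theta^\circ\Big)>0.\tag{6}$$

∎

Two further constants describe the signals. The first measures their overlap:

$$\omega\triangleq\min_k\ \min_{\theta\ne\theta^\circ}\int\frac{L_k(\theta^\circ)L_k(\theta)}{\sum_{\theta'}L_k(\theta')}\ \in(0,1].\tag{7}$$

The second measures their informativeness. Under Assumption 3, $L_k(\theta^\circ)$ is not a linear combination $\sum_{\theta\ne\theta^\circ}c_\theta L_k(\theta)$, because (6) would then give $1\le x\sum_\theta|c_\theta|$ for every $x>0$. By the duality of $L^1$ and $L^\infty$, there are functions $\phi_k$ and a constant $B\ge1$ with

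$$|\phi_k|\le B,\qquad \int\phi_k\,L_k(\theta)=\mathbb 1\{\theta=\theta^\circ\}\quad\text{for all }\theta.\tag{8}$$

If the agents take their signal models from a fixed finite list, then $F$, $\omega$ and $B$ can be chosen independently of $N$.

## III. Inverse Modeling Problem

### A. Problem Statement

The observer sees the numbers $\boldsymbol\psi_{k,i}(\theta^\circ)$ for the agents $k$ in some set $\mathcal O$, along a single run. It sees no signals, private beliefs or hypotheses. Its task is to decide, for distinct $\ell,k\in\mathcal O$, whether $k$ listens to $\ell$. Throughout, $W$ denotes a window of $T$ consecutive positive times.

### B. Belief Errors

The analysis rests on the unobserved errors

$$\boldsymbol e_{k,i}\triangleq\mathbb 1\{\boldsymbol\theta_i=\theta^\circ\}-\boldsymbol\psi_{k,i}(\theta^\circ).\tag{9}$$

A Bayesian error is orthogonal to whatever the agent knows. However, the errors do not form a martingale difference sequence, because the agent never learns the hypothesis. The first lemma shows that orthogonality still holds along one run, without any stationarity or mixing assumption on the beliefs.

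**Lemma 1 (Calibration along one run).** Suppose that (8) holds, and let $\boldsymbol w_i\in[0,1]$ be $\mathcal F_{k,i}$-measurable. For every $x>0$,

$$\mathbb P\Big(\Big|\frac1T\sum_{i\in W}\boldsymbol w_i\,\boldsymbol e_{k,i+1}\Big|\ge x\Big)\le4\exp\Big(-\frac{Tx^2}{32B^2}\Big).\tag{10}$$

*Proof.* See Appendix A. ∎

The second lemma shows that no history, however informative or misleading, makes an agent certain.

**Lemma 2 (Residual doubt).** Under Assumptions 1 and 2, almost surely,

$$\mathbb E\big[1-\boldsymbol\mu_{k,i}(\theta^\circ)\ \big|\ \mathcal H_{i-1},\ \boldsymbol\theta_i=\theta^\circ\big]\ \ge\ \tfrac12\,\varepsilon\,(\varepsilon^2\omega)^\Delta.\tag{11}$$

*Proof.* See Appendix B. ∎

Suppose now that $\ell$ receives a very convincing signal and that $k$ does not hear $\ell$. Then $k$ keeps its doubt, and its next belief errs in a known direction. To quantify this, define

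$$\kappa\triangleq\tfrac12\rho^2(\varepsilon^2\omega)^{\Delta+1},\qquad \boldsymbol g_{\ell,i}\triangleq\mathbb 1\{\boldsymbol\psi_{\ell,i}(\theta^\circ)\ge1-\eta\},\tag{12}$$

and let the parameters $\eta$ and $\gamma$ satisfy

$$0<\eta\le\tfrac14\varepsilon\kappa,\qquad 0<\gamma\le\tfrac12\kappa\,F(\varepsilon\eta).\tag{13}$$

**Lemma 3 (Predictable error across a missing link).** Under Assumptions 1–3 and (13), almost surely on the event $\{\ell\notin\mathcal N_{k,i}\}$,

$$\mathbb E\big[\boldsymbol g_{\ell,i}\,\boldsymbol e_{k,i+1}\mid\mathcal H_{i-1}\big]\ge\gamma.\tag{14}$$

*Proof.* See Appendix C. ∎

### C. Algorithm Development

Lemmas 1 and 3 separate links from missing links, but they involve the true hypothesis. We remove it by using $\ell$ as a control. Agent $\ell$ always knows $\boldsymbol g_{\ell,i}$, so Lemma 1 applies to its errors on every graph. The hypothesis cancels in the difference of the two errors, which leaves the observable statistic

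$$\begin{aligned}\boldsymbol S(\ell,k)&\triangleq\frac1T\sum_{i\in W}\boldsymbol g_{\ell,i}\big(\boldsymbol\psi_{\ell,i+1}(\theta^\circ)-\boldsymbol\psi_{k,i+1}(\theta^\circ)\big)\\&=\frac1T\sum_{i\in W}\boldsymbol g_{\ell,i}\,\boldsymbol e_{k,i+1}-\frac1T\sum_{i\in W}\boldsymbol g_{\ell,i}\,\boldsymbol e_{\ell,i+1}.\end{aligned}\tag{15}$$

> **Algorithm 1: Disagreement Test**
>
> **Data:** the beliefs $\boldsymbol\psi_{k,i}(\theta^\circ)$ for $k\in\mathcal O$, and the parameters $\eta,\gamma,T$.
>
> At each round, for all distinct $\ell,k\in\mathcal O$:
> 1. Update $\boldsymbol S(\ell,k)$ over the most recent window of length $T$.
> 2. Report the link $\ell\to k$ if and only if $\boldsymbol S(\ell,k)<\gamma/2$.

Each round costs $O(|\mathcal O|^2)$ arithmetic operations. The model enters only through $\theta^\circ$ and the inequalities (13), for which crude bounds on the constants suffice.

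**Theorem 1 (Exact graph learning).** Let Assumptions 1–3 and (13) hold. Fix distinct agents $\ell,k$ and a window $W$. The probability that the link $\ell\to k$ is present throughout $W$ but is not reported is at most

$$8\exp\Big(-\frac{T\gamma^2}{512B^2}\Big).\tag{16}$$

The same bound holds for the probability that the link is absent throughout $W$ but is reported. In particular, if the links among the observed agents do not change during $W$ and

$$T\ \ge\ \frac{512B^2}{\gamma^2}\,\log\frac{16|\mathcal O|^2}{\alpha},\tag{17}$$

then Algorithm 1 returns exactly the subgraph on $\mathcal O$ with probability at least $1-\alpha$.

*Proof.* See Appendix D. ∎

The number of hidden agents does not appear in (16), and the window may start at any time. A link that appears or disappears is therefore classified correctly one window later, with the error probability (16), however the other links behave.

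*Remark 1.* The proof uses Bayesian reasoning only at $k$ and $\ell$. The other agents may pool opinions by any causal rule, provided that each publishes the Bayes update of an $\mathcal H_{i-1}$-measurable prior with entries at least $\varepsilon$. The posteriors of $k$ and $\ell$ are then those of the resulting system.

### D. Learning Without Model Constants

For a fixed graph, the observer needs no numerical knowledge of the model.

**Corollary 1 (Consistency without tuning).** Let Assumptions 1–3 hold, and let the graph be constant in time. Take $W=\{1,\dots,T\}$. Report $\ell\to k$ if and only if $\boldsymbol S(\ell,k)<T^{-1/3}$ for every $\eta\in\{2^{-1},\dots,2^{-T}\}$. Almost surely, the output equals the subgraph on $\mathcal O$ for all sufficiently large $T$.

*Proof.* See Appendix D. ∎

## IV. Agent Influence and Explainability

The statistic (15) has a direct interpretation. The mean of its $i$th term is $m=\mathbb E[\boldsymbol g_{\ell,i}\boldsymbol e_{k,i+1}]$. Adding $m\,\boldsymbol g_{\ell,i}$ to $\boldsymbol\psi_{k,i+1}(\theta^\circ)$ would lower its mean-square error by at least $m^2$. Predictable disagreement thus certifies that $\ell$ holds useful information that has not reached $k$.

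This suggests asking how long such information takes to arrive. We answer the question for finite signal alphabets with generic likelihoods, the kind of signal model used in the experiments of [1]. We restrict attention to two hypotheses. Likelihood ratios are now bounded, so Assumption 3 fails.

Let $\Theta=\{0,1\}$ and $\theta^\circ=1$. Let $b$ and $v>0$ be such that, for every agent,

$$\Big|\log\frac{L_k(\zeta\mid1)}{L_k(\zeta\mid0)}\Big|\le b\quad\text{for all }\zeta,\qquad \frac12\sum_\zeta\big|L_k(\zeta\mid1)-L_k(\zeta\mid0)\big|\ge v.\tag{18}$$

Write $\operatorname{dist}(\ell,k)$ for the length of a shortest directed path from $\ell$ to $k$ in the whole graph, hidden agents included. For $d\ge1$, define

$$\boldsymbol S_d(\ell,k)\triangleq\frac1T\sum_{i\in W}\boldsymbol\psi_{\ell,i}(1)\big(\boldsymbol\psi_{\ell,i+d}(1)-\boldsymbol\psi_{k,i+d}(1)\big),\tag{19}$$

$$\gamma_d\triangleq\varepsilon^3\rho^dv^2\exp\big(-b-3b(d+1)\Delta^d\big).\tag{20}$$

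**Theorem 2 (Distances under bounded likelihoods).** Let Assumptions 1 and 2 hold with two hypotheses, finite signal alphabets, and a fixed graph known to the agents. The following holds for all likelihoods that satisfy (18) and lie outside a set of Lebesgue measure zero. For every $d\ge1$, every window $W$, and all distinct $\ell,k$, the equivalence

$$\boldsymbol S_d(\ell,k)<\gamma_d/2\quad\Longleftrightarrow\quad\operatorname{dist}(\ell,k)\le d\tag{21}$$

holds with probability at least $1-8e^{-c_dT}$. The constant $c_d>0$ depends only on $d,\Delta,\varepsilon,\rho,b,v$.

*Proof.* See Appendix E. ∎

The case $d=1$ again recovers the observed subgraph from $O(\log|\mathcal O|)$ rounds. Larger delays reveal routes through agents that the observer never sees. They also identify the observed agents $j$ on shortest routes of a given length, through the identity $\operatorname{dist}(\ell,j)+\operatorname{dist}(j,k)=\operatorname{dist}(\ell,k)$.

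The constants do not deteriorate near the exceptional set. The proof does rely on the agents hearing one another's beliefs exactly.

## V. Examples and Optimality

### A. Two Signal Models

Let $\Theta=\{0,1\}$, give all agents the same likelihoods, and regard these likelihoods and the drift as fixed.

*Exponential signals.* Let the signal have rate $r_\theta$, with $r_1<r_0$. Taking $\theta^\circ=1$, we get $F(x)=(xr_1/r_0)^{r_1/(r_0-r_1)}$ for $x\le1$. Equality in (13) gives $\gamma=e^{-O(\Delta)}$. By Theorem 1, $e^{O(\Delta)}\log N$ rounds suffice to learn the whole graph.

*Gaussian signals.* Let the signal have unit variance and mean $\pm m$, with $m\ne0$. Then $\log(1/F(x))=O(1+\log^2x)$, and $e^{O(\Delta^2)}\log N$ rounds suffice.

### B. A Lower Bound

Exponential growth in $\Delta$ is unavoidable. A Bayesian agent with many neighbors is almost always nearly sure of the previous hypothesis, and one more neighbor then has almost no visible effect on it.

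Let $\boldsymbol s=\log[L(\boldsymbol\zeta\mid1)/L(\boldsymbol\zeta\mid0)]$, and let $\beta=\int\sqrt{L(0)L(1)}<1$. Suppose that, under each hypothesis,

$$D_{KL}\big(\operatorname{law}(\boldsymbol s+u)\,\|\,\operatorname{law}(\boldsymbol s)\big)\le Ku\qquad\text{for }0\le u\le2\log(1/\varepsilon).\tag{22}$$

This holds with $K=r_0/(r_0-r_1)$ for exponential signals, and with $K=\log(1/\varepsilon)/(4m^2)$ for Gaussian signals.

**Theorem 3 (Necessary observation time).** Let Assumption 2 hold with two hypotheses, and let all agents share a signal model that satisfies (22). Suppose that $\Delta\ge2$, $N\ge\max\{2\Delta,128\}$, and

$$T\le\frac{\varepsilon^{3/2}}{32K}\,\beta^{-(\Delta-1)}\log N.\tag{23}$$

Consider any estimator that knows the drift and the likelihoods and sees all public beliefs in rounds $1,\dots,T$. There is a fixed graph satisfying Assumption 1 that it fails to recover with probability at least $1/2$.

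*Proof.* See Appendix F. ∎

For exponential signals, the optimal observation time is therefore $e^{\Theta(\Delta)}\log N$.

## VI. Conclusions

Under the drift and signal conditions studied here, the graph of fully Bayesian agents can be learned without reproducing their reasoning. A link makes the next disagreement unpredictable, while a missing link gives it a predictable direction. The criterion involves two agents at a time, which is why it tolerates hidden agents and changing topologies.

The constants in our bounds are conservative and become very large under slow drift. We have not evaluated the test numerically. For Gaussian signals, a gap remains between $e^{\Omega(\Delta)}$ and $e^{O(\Delta^2)}$. For bounded likelihood ratios outside the setting of Theorem 2, true links still pass the test whenever (8) holds, but we have not proved that every missing link is detected.

## Appendix A: Proof of Lemma 1

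We use Azuma's inequality [21] throughout. If $T$ martingale differences are bounded in absolute value by $c$, their sum is at least $y>0$ with probability at most $\exp(-y^2/(2Tc^2))$.

Split each term by inserting the surrogate (8):

$$\boldsymbol w_i\boldsymbol e_{k,i+1}=\boldsymbol w_i\big(\mathbb 1\{\boldsymbol\theta_{i+1}=\theta^\circ\}-\phi_k(\boldsymbol\zeta_{k,i+1})\big)+\boldsymbol w_i\big(\phi_k(\boldsymbol\zeta_{k,i+1})-\boldsymbol\psi_{k,i+1}(\theta^\circ)\big).$$

The first part is $\mathcal H_{i+1}$-measurable and, by (8), has mean zero given $\mathcal H_i$. The second part is $\mathcal F_{k,i+1}$-measurable. It has mean zero given $\mathcal F_{k,i}$, because

$$\mathbb E[\phi_k(\boldsymbol\zeta_{k,i+1})\mid\mathcal F_{k,i}]=\mathbb P(\boldsymbol\theta_{i+1}=\theta^\circ\mid\mathcal F_{k,i})=\mathbb E[\boldsymbol\psi_{k,i+1}(\theta^\circ)\mid\mathcal F_{k,i}].$$

The two parts are thus martingale differences, in two different filtrations, and both are bounded by $2B$. Each of the two sums reaches $xT/2$ in absolute value with probability at most $2\exp(-Tx^2/(32B^2))$. A union bound gives (10). ∎

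## Appendix B: Proof of Lemma 2

Fix $\theta'\ne\theta^\circ$, and let $n=|\mathcal N_{k,i}|$. All products below run over $j\in\mathcal N_{k,i}$. Define

$$\boldsymbol r_j=\frac{L_j(\boldsymbol\zeta_{j,i}\mid\theta')}{L_j(\boldsymbol\zeta_{j,i}\mid\theta^\circ)},\qquad \boldsymbol R=\varepsilon^{n+1}\prod_j\frac{\boldsymbol\psi_{j,i}(\theta')}{\boldsymbol\psi_{j,i}(\theta^\circ)}.$$

The variable $\boldsymbol R$ is $\mathcal F_{k,i}$-measurable. By (5),

$$\varepsilon^{2n+1}\prod_j\boldsymbol r_j\ \le\ \boldsymbol R\ \le\ \varepsilon\prod_j\boldsymbol r_j.\tag{24}$$

Let $\mathcal B$ be generated by $\mathcal H_{i-1}$ and the signals $\boldsymbol\zeta_{j,i}$ with $j\in\mathcal N_{k,i}$. By (4), $\mathcal F_{k,i}\subseteq\mathcal B$. Bayes' rule, (1) and (24) give

$$\frac{\mathbb P(\boldsymbol\theta_i=\theta'\mid\mathcal B)}{\mathbb P(\boldsymbol\theta_i=\theta^\circ\mid\mathcal B)}\ge\varepsilon\prod_j\boldsymbol r_j\ge\boldsymbol R.$$

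Hence $\mathbb P(\boldsymbol\theta_i=\theta^\circ\mid\mathcal B)\le1/(1+\boldsymbol R)$. The right side is known to agent $k$, so conditioning on $\mathcal F_{k,i}$ yields $\boldsymbol\mu_{k,i}(\theta^\circ)\le1/(1+\boldsymbol R)$. Using (24) again,

$$1-\boldsymbol\mu_{k,i}(\theta^\circ)\ \ge\ \tfrac12\min\{1,\boldsymbol R\}\ \ge\ \tfrac12\varepsilon^{2n+1}\prod_j\min\{1,\boldsymbol r_j\}.$$

Given $\mathcal H_{i-1}$ and $\boldsymbol\theta_i=\theta^\circ$, the factors are independent. Each has mean $\int\min\{L_j(\theta^\circ),L_j(\theta')\}\ge\omega$. Since $n\le\Delta$, this proves (11). ∎

## Appendix C: Proof of Lemma 3

*Step 1: doubt persists into the next public belief.* We claim that, on $\{\boldsymbol\theta_i=\theta^\circ\}$,

$$\mathbb E[\boldsymbol e_{k,i+1}\mid\mathcal H_i]\ge\rho^2\omega\big(1-\boldsymbol\mu_{k,i}(\theta^\circ)\big).\tag{25}$$

Put $a=\rho+\nu(\theta^\circ)$, and define two functions of the signal:

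$$p=aL_k(\theta^\circ)+\sum_{\theta\ne\theta^\circ}\nu(\theta)L_k(\theta),\qquad u=\rho\sum_{\theta\ne\theta^\circ}\boldsymbol\mu_{k,i}(\theta)L_k(\theta).$$

Given $\mathcal H_i$ with $\boldsymbol\theta_i=\theta^\circ$, the next hypothesis equals $\theta^\circ$ with probability $a$, and $\boldsymbol\zeta_{k,i+1}$ has density $p$. The agent's own prior on $\theta^\circ$ in (4) is at most $a$, so $\boldsymbol\psi_{k,i+1}(\theta^\circ)\le aL_k(\theta^\circ)/(p+u)$. Therefore

$$\mathbb E[\boldsymbol e_{k,i+1}\mid\mathcal H_i]\ \ge\ a-\int\frac{p\,aL_k(\theta^\circ)}{p+u}\ =\ a\int\frac{L_k(\theta^\circ)\,u}{p+u}.$$

Every likelihood appears in $p+u$ with coefficient at most one, so $p+u\le\sum_\theta L_k(\theta)$. Now (7) and $a\ge\rho$ give (25).

*Step 2: the case $\boldsymbol\theta_i=\theta^\circ$.* Condition on $\mathcal H_{i-1}$, with $\ell\notin\mathcal N_{k,i}$. Then $\boldsymbol g_{\ell,i}=\mathbb 1\{\boldsymbol\zeta_{\ell,i}\in A\}$ for a set $A$ determined by $\mathcal H_{i-1}$. Let $q=\int_AL_\ell(\theta^\circ)$.

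The belief $\boldsymbol\mu_{k,i}$ is a function of the signals $\boldsymbol\zeta_{j,i}$ with $j\in\mathcal N_{k,i}$. It is therefore independent of $\boldsymbol g_{\ell,i}$ given $\boldsymbol\theta_i$. The event $\{\boldsymbol\theta_i=\theta^\circ\}$ has conditional probability at least $\varepsilon$. By (25) and Lemma 2,

$$\mathbb E\big[\boldsymbol g_{\ell,i}\boldsymbol e_{k,i+1}\mathbb 1\{\boldsymbol\theta_i=\theta^\circ\}\mid\mathcal H_{i-1}\big]\ \ge\ \varepsilon\,q\,\rho^2\omega\cdot\tfrac12\varepsilon(\varepsilon^2\omega)^\Delta=\kappa q.$$

*Step 3: the other hypotheses.* Let $\theta\ne\theta^\circ$. On $A$, (5) and (13) give

$$\frac{L_\ell(\theta)}{L_\ell(\theta^\circ)}\le\frac{\eta}{\varepsilon(1-\eta)}\le\frac{2\eta}{\varepsilon}\le\frac\kappa2.$$

Hence $\int_AL_\ell(\theta)\le\kappa q/2$. Since $\boldsymbol e_{k,i+1}\ge-1$, the event $\{\boldsymbol\theta_i\ne\theta^\circ\}$ contributes at least $-\kappa q/2$. The left side of (14) is thus at least $\kappa q/2$.

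*Step 4: a lower bound on $q$.* Suppose that a signal satisfies $L_\ell(\theta)\le\varepsilon\eta\,L_\ell(\theta^\circ)$ for all $\theta\ne\theta^\circ$. The prior on $\theta^\circ$ is at least $\varepsilon$, so (4) gives $1-\boldsymbol\psi_{\ell,i}(\theta^\circ)\le\eta$. Such a signal lies in $A$. Therefore $q\ge F(\varepsilon\eta)$, and (14) follows from (13). ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

Write (15) as $\boldsymbol S=\boldsymbol U_k-\boldsymbol U_\ell$, and put $\delta_T=\exp(-T\gamma^2/(512B^2))$. The weight $\boldsymbol g_{\ell,i}$ is $\mathcal F_{\ell,i}$-measurable, so Lemma 1 gives

$$\mathbb P(|\boldsymbol U_\ell|\ge\gamma/4)\le4\delta_T.\tag{26}$$

*A present link.* The weight $\boldsymbol g_{\ell,i}\mathbb 1\{\ell\in\mathcal N_{k,i}\}$ is $\mathcal F_{k,i}$-measurable, and it equals $\boldsymbol g_{\ell,i}$ while the link is present. By Lemma 1, the probability that the link is present throughout $W$ and $|\boldsymbol U_k|\ge\gamma/4$ is at most $4\delta_T$. Together with (26), this gives (16).

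*An absent link.* Let $\boldsymbol X_i=\boldsymbol g_{\ell,i}\boldsymbol e_{k,i+1}$, which is $\mathcal H_{i+1}$-measurable and lies in $[-1,1]$. Write

$$\boldsymbol X_i=\mathbb E[\boldsymbol X_i\mid\mathcal H_{i-1}]+\big(\mathbb E[\boldsymbol X_i\mid\mathcal H_i]-\mathbb E[\boldsymbol X_i\mid\mathcal H_{i-1}]\big)+\big(\boldsymbol X_i-\mathbb E[\boldsymbol X_i\mid\mathcal H_i]\big).$$

By Lemma 3, the first term is at least $\gamma$ while the link is absent. The other two terms are martingale differences bounded by $2$. Each has average at most $-\gamma/8$ over $W$ with probability at most $\delta_T$. Outside these two events and the event in (26), a link that is absent throughout $W$ has

$$\boldsymbol S>\gamma-\gamma/4-\gamma/4=\gamma/2.$$

The error probability is at most $6\delta_T$. A union bound over the ordered pairs and the two kinds of error proves the statement containing (17). ∎

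*Proof of Corollary 1.* For a present link, apply Lemma 1 to both agents with $x=T^{-1/3}/2$, and sum over the $T$ values of $\eta$. The error probability is at most $8T\exp(-T^{1/3}/(128B^2))$.

For an absent link, fix $\eta=2^{-n}$ and $\gamma$ that satisfy (13). For large $T$, this $\eta$ is among those tested and $T^{-1/3}\le\gamma/2$. The error probability is then at most $6\delta_T$.

Both bounds are summable in $T$, so the Borel–Cantelli lemma completes the proof. ∎

## Appendix E: Proof of Theorem 2

Let $\boldsymbol s_{j,t}$ be the log-likelihood ratio of $\boldsymbol\zeta_{j,t}$ for hypothesis $1$ against $0$. Let $\sigma(x)=1/(1+e^{-x})$. One step of the drift acts on log-odds through

$$f(x)=\log\frac{\rho\,\sigma(x)+\nu(1)}{\rho\,\sigma(-x)+\nu(0)},\qquad|f|\le\log(1/\varepsilon).\tag{27}$$

With $p=\sigma(x)$, the derivative $f'(x)$ equals $\rho p(1-p)$ divided by

$$\big(\rho p+\nu(1)\big)\big(\rho(1-p)+\nu(0)\big)\ \ge\ \rho p(1-p)+\varepsilon^2.$$

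Consequently,

$$0<f'\le\tau\triangleq\frac1{1+4\varepsilon^2}<1.\tag{28}$$

Given any fixed collection of signals received up to time $i$, the posterior log-odds of $\boldsymbol\theta_i$ is the value $x_i$ produced by the forward recursion

$$x_t=f(x_{t-1})+h_t,\tag{29}$$

where $h_t$ is the sum of the log-likelihood ratios of the time-$t$ signals in the collection.

Property (8) holds with $B=1/v$. Indeed, for the set $A$ on which $L_k(1)>L_k(0)$, one can take

$$\phi_k=\frac{\mathbb 1_A-L_k(A\mid0)}{L_k(A\mid1)-L_k(A\mid0)}.$$

*Step 1: what the agents know.* This step adapts the generic revelation argument of Geanakoplos and Polemarchakis [22]. Define the cone

$$\mathcal C_{k,i}=\{(j,t):1\le t\le i-\operatorname{dist}(j,k)\},$$

and let $\mathcal I_{k,i}$ be generated by the signals indexed by it.

Consider two signal configurations on $\mathcal C_{k,i}$ that agree on $\mathcal C_{k,i-1}$ but differ at some $(j,t)$. Necessarily $t=i-\operatorname{dist}(j,k)$. Their posteriors for $\boldsymbol\theta_i$ are rational functions of the likelihood parameters.

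These two functions are distinct. To see this, make all agents other than $j$ uninformative, and give the two values of $\boldsymbol\zeta_{j,t}$ different likelihood ratios. The two values of $x_t$ in (29) then differ, and so do the values of $x_i$, since $f$ is strictly increasing.

The two posteriors therefore coincide only on a null set of parameters. We discard the union of these countably many null sets, and claim that for all $k$ and $i\ge1$:

- (a) $\mathcal F_{k,i-1}$ is generated by the signals in $\mathcal C_{k,i}\setminus\{(k,i)\}$.
- (b) The beliefs $\boldsymbol\psi_{k,1},\dots,\boldsymbol\psi_{k,i}$ generate $\mathcal I_{k,i}$.

Statement (a) is trivial for $i=1$. Given (a) at time $i$, the belief $\boldsymbol\psi_{k,i}$ is the posterior given $\mathcal I_{k,i}$. By our choice of parameters, this belief and $\mathcal I_{k,i-1}$ determine all signals in the cone, which gives (b) by induction. Finally, (b) at time $i$ for all agents gives (a) at time $i+1$, because

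$$\bigcup_{j\in\mathcal N_k}\mathcal C_{j,i}=\mathcal C_{k,i+1}\setminus\{(k,i+1)\}.$$

*Step 2: near pairs.* As in (15),

$$\boldsymbol S_d(\ell,k)=\frac1T\sum_{i\in W}\boldsymbol\psi_{\ell,i}(1)\,\boldsymbol e_{k,i+d}-\frac1T\sum_{i\in W}\boldsymbol\psi_{\ell,i}(1)\,\boldsymbol e_{\ell,i+d}.\tag{30}$$

Lemma 1 always applies to the second average. If $\operatorname{dist}(\ell,k)\le d$, then $\mathcal C_{\ell,i}\subseteq\mathcal C_{k,i+d}\setminus\{(k,i+d)\}$. By (a), $\boldsymbol\psi_{\ell,i}$ is then $\mathcal F_{k,i+d-1}$-measurable, and Lemma 1 also applies to the first average. In this case

$$\mathbb P(\boldsymbol S_d\ge\gamma_d/2)\le8\exp(-T\gamma_d^2v^2/512).$$

*Step 3: the mean for distant pairs.* Suppose that $\operatorname{dist}(\ell,k)>d$, and put $\boldsymbol X_i=\boldsymbol\psi_{\ell,i}(1)\boldsymbol e_{k,i+d}$. We show that $\mathbb E\boldsymbol X_i\ge\gamma_d$. Condition on $\mathcal I=\mathcal I_{k,i+d}$, and define

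$$G=\mathbb E[\boldsymbol\psi_{\ell,i}(1)\mid\mathcal I,\boldsymbol\theta_1,\dots,\boldsymbol\theta_{i+d}].$$

Then $\mathbb E[\boldsymbol X_i\mid\mathcal I]=\operatorname{Cov}(\boldsymbol\theta_{i+d},G\mid\mathcal I)$.

By (29), $\boldsymbol\psi_{\ell,i}(1)$ is nondecreasing in every log-likelihood ratio. Given the hypotheses, the signals outside $\mathcal C_{k,i+d}$ are independent, and each $\boldsymbol s_{j,t}$ is stochastically larger when $\boldsymbol\theta_t=1$. Hence $G$ is nondecreasing in every $\boldsymbol\theta_t$.

The dependence on $\boldsymbol\theta_i$ is strict. We have $\boldsymbol\psi_{\ell,i}(1)=\sigma(\boldsymbol y+\boldsymbol s_{\ell,i})$, where $\boldsymbol y$ depends only on signals before time $i$ and $|\boldsymbol y|\le\log(1/\varepsilon)$. Moreover, $(\ell,i)\notin\mathcal C_{k,i+d}$. On the relevant range, $\sigma'\ge\varepsilon e^{-b}/4$. By stochastic ordering, changing $\boldsymbol\theta_i$ from $0$ to $1$ raises $G$ by at least

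$$\tfrac14\varepsilon e^{-b}\big(\mathbb E[\boldsymbol s_{\ell,i}\mid\boldsymbol\theta_i=1]-\mathbb E[\boldsymbol s_{\ell,i}\mid\boldsymbol\theta_i=0]\big)\ \ge\ \varepsilon e^{-b}v^2\triangleq c.$$

The last step uses Pinsker's inequality for the two KL divergences whose sum is the bracket. Thus $G-c\,\boldsymbol\theta_i$ is still nondecreasing.

Let $P$ be the transition matrix in (1), so that $\det P=\rho>0$. Given $\mathcal I$, the law of $(\boldsymbol\theta_1,\dots,\boldsymbol\theta_{i+d})$ is proportional to its Markov prior times $\prod_te^{h_t\theta_t}$, and is therefore log-supermodular. The FKG inequality [23] states that nondecreasing functions have nonnegative covariance under a log-supermodular law on $\{0,1\}^n$. It follows that

$$\mathbb E[\boldsymbol X_i\mid\mathcal I]\ge c\operatorname{Cov}(\boldsymbol\theta_i,\boldsymbol\theta_{i+d}\mid\mathcal I).\tag{31}$$

The covariance of two binary variables is the determinant of their joint probability matrix. Here that matrix is $M/Z$, where $Z$ is the sum of the entries of

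$$M=\operatorname{diag}(\pi)\,D_i\,P\,D_{i+1}\cdots P\,D_{i+d},\qquad D_t=\operatorname{diag}(1,e^{h_t}).$$

The vector $\pi$ is the law of $\boldsymbol\theta_i$ given the signals of the cone before time $i$, and its entries are at least $\varepsilon$.

At most $\Delta^d$ agents lie within distance $d$ of $k$, so $\sum_{t=i}^{i+d}|h_t|\le h\triangleq b(d+1)\Delta^d$. Hence $\det M\ge\varepsilon^2\rho^de^{-h}$ and $Z\le e^h$. The covariance in (31) is at least $\varepsilon^2\rho^de^{-3h}$, which gives $\mathbb E\boldsymbol X_i\ge\gamma_d$.

*Step 4: concentration for distant pairs.* Take two arbitrary histories up to a time $t$. Continue them with the same keep-or-redraw decisions and the same redrawn values. From the first redraw time $\boldsymbol r>t$ onward, the hypotheses agree, and we give both runs the same signals. Note that $\mathbb E[\boldsymbol r-t]=1/(1-\rho)\le1/(2\varepsilon)$.

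By (27)–(29), the log-odds of any agent at a time $i\ge\boldsymbol r$ differ between the runs by at most $2\log(1/\varepsilon)\tau^{i-\boldsymbol r}$. Since $\sigma'\le1/4$, this gives $|\boldsymbol X_i-\boldsymbol X_i'|\le\log(1/\varepsilon)\tau^{i-\boldsymbol r}$ for $i\ge\boldsymbol r$. Earlier terms differ by at most $2$. Therefore

$$\mathbb E\sum_{i\ge t-d}|\boldsymbol X_i-\boldsymbol X_i'|\ \le\ C\triangleq2d+\frac1\varepsilon+\frac{\log(1/\varepsilon)}{1-\tau}.\tag{32}$$

Let $\boldsymbol Y=\sum_{i\in W}\boldsymbol X_i$. Consider the martingale that starts at $\mathbb E\boldsymbol Y$ and continues with $\mathbb E[\boldsymbol Y\mid\mathcal H_t]$ for $t\in W+d$. It ends at $\boldsymbol Y$ after $T$ increments.

The first increment is bounded by $C$, by (32). So is every later one, because histories that agree before time $t$ share all $\boldsymbol X_i$ with $i<t-d$. Azuma's inequality and Step 3 give

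$$\mathbb P\big(\boldsymbol Y\le\tfrac34\gamma_dT\big)\le\exp\big(-T\gamma_d^2/(32C^2)\big).$$

Applying Lemma 1 with $x=\gamma_d/4$ to the second average in (30) completes the proof, with

$$c_d=\gamma_d^2\min\Big\{\frac{v^2}{512},\frac1{32C^2}\Big\}.$$

∎

## Appendix F: Proof of Theorem 3

Agents $1,\dots,\Delta-1$ are *leaders*, who listen only to themselves. The remaining agents, at least $N/2$ in number, are *followers*. Follower $k$ listens to itself and to leaders $1,\dots,\Delta-2+\xi_k$, where $\xi_k\in\{0,1\}$. We draw the bits $\xi_k$ independently and uniformly, and bound the average probability of recovering all of them.

The beliefs of a leader reveal its log-likelihood ratios $\boldsymbol s_{j,i}$. The published log-odds of a follower $k$ with bit $\xi$ therefore obey

$$\boldsymbol\lambda_{i+1}=\boldsymbol y^\xi_{i+1}+\boldsymbol s_{k,i+1},\qquad \boldsymbol y^\xi_{i+1}=f\Big(\boldsymbol\lambda_i+\sum_{j\le\Delta-2+\xi}\boldsymbol s_{j,i}\Big),\tag{33}$$

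with $f$ as in (27). The first prior $\boldsymbol y_1$ does not depend on $\xi$.

Give the observer the side information $\boldsymbol Z$, consisting of all hypotheses and all signals of the leaders. Given $\boldsymbol Z$, the followers' bits and trajectories form independent and identically distributed pairs. Let $P^\xi$ be the conditional law of $(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_T)$ for a follower with bit $\xi$.

Let $Q$ be the conditional law obtained by using $\max\{\boldsymbol y^0_{i+1},\boldsymbol y^1_{i+1}\}$ in place of $\boldsymbol y^\xi_{i+1}$ in (33). At each step, the kernel of $Q$ equals one of the two kernels and is a right shift of the other. The chain rule and (22) give

$$D(\boldsymbol Z)\triangleq D_{KL}(Q\|P^0)+D_{KL}(Q\|P^1)\le K\sum_{i<T}\mathbb E_Q\big|\boldsymbol y^1_{i+1}-\boldsymbol y^0_{i+1}\big|.\tag{34}$$

We now average over $\boldsymbol Z$. The log-odds function is $(2/\varepsilon)$-Lipschitz on $[\varepsilon,1-\varepsilon]$, so

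$$|f(x)-f(\pm\infty)|\le\frac2\varepsilon\,\sigma(\mp x)\le\frac2\varepsilon\,e^{\mp x/2}.$$

Under $Q$, the argument of $f$ in (33) is a term of size at most $\log(1/\varepsilon)$ plus at least $\Delta-1$ log-likelihood ratios of time $i$. These ratios are independent given $\boldsymbol\theta_i$, and

$$\mathbb E[e^{-\boldsymbol s/2}\mid\boldsymbol\theta_i=1]=\mathbb E[e^{\boldsymbol s/2}\mid\boldsymbol\theta_i=0]=\beta.$$

Compare both priors with $f(+\infty)$ when $\boldsymbol\theta_i=1$, and with $f(-\infty)$ when $\boldsymbol\theta_i=0$. Each summand in (34) then has mean at most $4\varepsilon^{-3/2}\beta^{\Delta-1}$. By (23), $\mathbb E\,D(\boldsymbol Z)\le\frac18\log N$. Markov's inequality shows that $D(\boldsymbol Z)\le\frac12\log N$ with probability at least $3/4$.

By Jensen's inequality, $\int\sqrt{dP^0\,dP^1}\ge e^{-D(\boldsymbol Z)/2}$. On the event just found, the Cauchy–Schwarz inequality bounds the smallest error probability for one bit from below:

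$$\frac12\int\min\{dP^0,dP^1\}\ \ge\ \frac14\Big(\int\sqrt{dP^0\,dP^1}\Big)^2\ \ge\ \frac1{4\sqrt N}.$$

By conditional independence, all bits are then recovered with probability at most

$$\Big(1-\frac1{4\sqrt N}\Big)^{N/2}\le e^{-\sqrt N/8}\le\frac14.$$

The average probability of success is at most $1/4+1/4$. Some graph in the family is therefore recovered with probability at most $1/2$. ∎

## References

[1] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Explainability and graph learning from social interactions," arXiv:2203.07494, 2022.

[2] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, no. 1, 2012.

[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Transactions on Information Theory*, vol. 67, no. 9, 2021.

[4] D. Gale and S. Kariv, "Bayesian learning in social networks," *Games and Economic Behavior*, vol. 45, no. 2, 2003.

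[5] D. Acemoglu, M. A. Dahleh, I. Lobel, and A. Ozdaglar, "Bayesian learning in social networks," *Review of Economic Studies*, vol. 78, no. 4, 2011.

[6] J. Hązła, A. Jadbabaie, E. Mossel, and M. A. Rahimian, "Bayesian decision making in groups is hard," *Operations Research*, vol. 69, no. 2, 2021.

[7] V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed, "Discovering influencers in opinion formation over social graphs," arXiv:2211.13292, 2022.

[8] M. Kayaalp and A. H. Sayed, "Causal influences over social learning networks," arXiv:2307.09575, 2023.

[9] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," *Proceedings of the IEEE*, vol. 108, no. 11, 2020.

[10] M. Tyloo, "Network reconstruction in consensus algorithms with hidden agents," arXiv:2604.05709, 2026.

[11] D. Chistikov, L. Estrada, M. Paterson, and P. Turrini, "On the limits of PAC learning of networks from opinion dynamics," arXiv:2605.15033, 2026.

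[12] C. J. Quinn, N. Kiyavash, and T. P. Coleman, "Directed information graphs," *IEEE Transactions on Information Theory*, vol. 61, no. 12, 2015.

[13] K. Dasaratha, B. Golub, and N. Hak, "Learning from neighbours about a changing state," *Review of Economic Studies*, vol. 90, no. 5, 2023.

[14] R. Hanson, "Disagreement is unpredictable," *Economics Letters*, vol. 77, no. 3, 2002.

[15] R. J. Aumann, "Agreeing to disagree," *Annals of Statistics*, vol. 4, no. 6, 1976.

[16] Y. Y. Chong and D. F. Hendry, "Econometric evaluation of linear macro-economic models," *Review of Economic Studies*, vol. 53, no. 4, 1986.

[17] A. P. Dawid, "The well-calibrated Bayesian," *Journal of the American Statistical Association*, vol. 77, no. 379, 1982.

[18] R. van Handel, "Ergodicity, decisions, and partial information," in *Séminaire de Probabilités XLVI*, Springer, 2014.

[19] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Transactions on Information Theory*, vol. 47, no. 6, 2001.

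[20] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, no. 2, 2000.

[21] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, no. 3, 1967.

[22] J. D. Geanakoplos and H. M. Polemarchakis, "We can't disagree forever," *Journal of Economic Theory*, vol. 28, no. 1, 1982.

[23] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Communications in Mathematical Physics*, vol. 22, no. 2, 1971.
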